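# BIN PACKING WITH UNIFORM [0,1] ITEM SIZES: THE AVERAGE CASE TO WITHIN A BOUNDED NUMBER OF BINS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n$ item sizes be drawn independently and uniformly from $[0,1]$. Lueker showed that an optimum packing into unit bins uses $n/2+\Theta(n^{1/2})$ bins on the average, and a limit theorem of Rhee and Talagrand refines this to $n/2+cn^{1/2}+o(n^{1/2})$. We prove that the average is
$$n/2+c\,n^{1/2}+O(1).$$
The constant $c$ is the mean of an explicit functional of Brownian motion, and $0.244<c<0.299$. The upper bound comes from a polynomial-time algorithm which puts at most three items in a bin. Under this distribution, its expected excess over the optimum is therefore bounded independently of $n$. In contrast, first-fit-decreasing and best-fit-decreasing have an expected excess of order $n^{1/2}$.

## 1. Introduction

An instance of bin packing is a list of sizes $x_1,\dots,x_n\in[0,1]$. We write OPT for the least number of bins of capacity 1 which will hold them.

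In the worst case, Karmarkar and Karp [KK82] come within $O(\log^2 n)$ bins of OPT in polynomial time, and Hoberg and Rothvoss [HR17] come within $O(\log n)$. Both round the configuration linear program. It was recently shown that the additive gap of this program is unbounded, and that achieving any constant additive error is NP-hard [Op26]. The gap can be of order $(\log n/\log\log n)^{1/2}$ even when no four items fit together [Ri26].

Throughout this paper the $x_i$ are independent and uniform on $[0,1]$. Frederickson [Fr80] paired large items with small ones to obtain $n/2+O(n^{2/3})$ bins on the average. Knödel [Kn81] and Lueker [Lu82] reduced the second term to $O(n^{1/2})$. Lueker also proved a lower bound of this order, placing the coefficient of $n^{1/2}$ between $(\sqrt3-1)/\sqrt{24\pi}\approx0.084$ and $1/\sqrt{2\pi}\approx0.399$.

Two later papers are closest to ours. Rhee and Talagrand [RT89] showed, for any size distribution, that the centered and scaled optimum converges in law to the supremum of a Gaussian process. The existence of a limiting coefficient $c$, and its description as the mean of such a supremum, should thus be credited to them. Rhee [Rh93] showed that for uniform sizes a limit of two items per bin costs order $n^{1/2}$ bins on the average, while a limit of three costs an amount of smaller order.

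We prove that
$$E[\mathrm{OPT}]=n/2+c\sqrt n+O(1),\qquad 0.244<c<0.299,$$
and that a polynomial-time algorithm with three items per bin has the same expansion. In particular, Rhee's smaller-order term is $O(1)$. We do not obtain a closed form for $c$.

A natural route to an error estimate would combine the strong approximation of [KMT75] with the rounding of [HR17], but each of these steps loses a logarithm. We avoid both losses by a stability property. The optimum is governed by a functional of an $n$-step random walk, and moving the times at which this functional reads the walk by $O(\sqrt n)$, even in the most favorable way, raises its mean by only $O(1)$.

To define the functional, let $r\ge0$. Call a random variable $Y$ *$r$-admissible* if it is symmetric about 0, satisfies $|Y|\le r$, and satisfies
$$\sum_{i=1}^3P\{Y>b_i\}\le1\quad\text{whenever } b_1,b_2,b_3\le r\text{ and }b_1+b_2+b_3\ge r.\tag{1}$$
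Any two such $b_i$ have a nonnegative sum, so $Y=0$ is always admissible. For a locally bounded Borel function $g$ on $[0,\infty)$, put
$$\Phi_r(g)=\sup\{E[g(|Y|)]:Y\text{ is $r$-admissible}\}.$$
When $g$ is random, this expectation is over $Y$ alone. With $B$ a standard Brownian motion, our constant is
$$c=\tfrac12E[\Phi_1(B)].$$

The analysis rests on five facts, all proved in the Appendix. The letter $C$ denotes absolute constants which may change from line to line, and $u^+=\max(u,0)$. It is immediate that $\Phi_r$ is convex, positively homogeneous, and 1-Lipschitz in the uniform norm, and that $0\le\Phi_r(g)\le\sup_{[0,r]}g$ when $g(0)=0$. The first fact describes a change of clock.

**Fact 1.** Let $\rho>0$ and $\delta\ge0$, and let $\theta:[0,r]\to[0,\infty)$ be Borel with $|\theta(t)-\rho t|\le\delta$. If $g(t)\le\tilde g(\theta(t))$ on $[0,r]$, then $\Phi_r(g)\le\Phi_{\rho r+3\delta}(\tilde g)$. In particular, $\Phi_r(g)$ is nondecreasing in $r$.

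The next three facts concern a simple symmetric random walk $S_0=0,S_1,\dots$. We write $S(t)=S_{\lfloor t\rfloor}$ and $S^*=\max_{k\le n}S_k$. Fact 2 is the stability property.

**Fact 2.** (a) For all $r\ge0$, $\;|E[\Phi_r(S)]-E[\Phi_n(S)]|\le C(|r-n|+1)/\sqrt n$.

(b) For $0\le h\le800n$, $\;E[(S^*)^2(\Phi_{n+h}(S)-\Phi_n(S))]\le C(h+1)\sqrt n$.

**Fact 3.** $E[\Phi_n(S)]=2c\sqrt n+O(1)$.

**Fact 4.** For $d\ge1$, call $k\in\{0,\dots,n\}$ a *$d$-peak* if
$$S_{k'}-S_k\le d\,n^{-1/4}|k'-k|^{3/4}\quad\text{for all }0\le k'\le n.$$
The number $\Pi(d)$ of $d$-peaks satisfies $E[\Pi(d)]\le Cd^4$.

The last fact says that rounding is cheap when few constraints are nearly tight. It is a weighted form of the method of Beck and Fiala [BF81]. Related interval decompositions appear in [Bo90], and their relevance to three-item bins was shown in [EPR13].

**Fact 5.** Let $\chi_p$ be finitely many integer vectors indexed by $1,\dots,M$, each with $|\chi_p(1)|+\sum_{j>1}|\chi_p(j)-\chi_p(j-1)|\le5$. Let $\Delta_j\ge0$ and $Q=\sum_j(1+\Delta_j)^{-5}$. For any reals $y_p\ge0$ there are integers $\hat y_p\ge0$ such that
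$$\Big|\sum_p(\hat y_p-y_p)\chi_p(j)\Big|\le\Delta_j+C(1+Q)\qquad(1\le j\le M).$$
For rational data they can be found in polynomial time.

## 2. The algorithm and its analysis

Describe item $i$ by $s_i=1-2x_i$. Two items fit together when their $s$-values sum to at least 0, and three fit when their $s$-values sum to at least 1. We ignore the null event that the $|s_i|$ are not distinct points of $(0,1)$. An item is *large* if $s_i<0$. The number $N$ of large items has mean $n/2$. Define
$$W(t)=\sum_{|s_i|\le t}\operatorname{sgn}s_i,\qquad K(t)=\#\{i:|s_i|\le t\},\qquad D=\sup_{0\le t\le1}|K(t)-nt|.$$
The signs of the $s_i$ are independent of their absolute values. Hence $W(t)=S(K(t))$ for a simple random walk $S$ which is independent of $K$ and $D$; we continue $S$ past time $n$ with fresh steps. The inequality $P\{D>u\sqrt n\}\le Ce^{-2u^2}$ of [DKW56] gives $E[D]\le C\sqrt n$.

Our starting point is a version of the pairing rule of [Kn81, Lu82].

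```
procedure PAIR;
begin
   for each item, in order of decreasing |s| do
      if the item is not large then add it to a pool
      else if the pool is nonempty then pack it with an item from the pool
      else pack it alone;
   pack the rest of the pool two to a bin, with at most one left alone;
end;
```

Whenever a large item is packed alone, the pool is empty. The number of such items is therefore at most $\max_{0\le t<1}U(t)$, where $U(t)=-\sum_{|s|>t}\operatorname{sgn}s$ is summed over the items given to PAIR. So PAIR packs $m$ items in at most $(m+1+\max U)/2$ bins.

For the whole list, $U(t)=W(t)-W(1)$ and $W(1)=n-2N$. Suppose that we first fill $T$ bins with three items each, and give the remaining $n-3T$ items to PAIR. The total number of bins is then at most
$$N+\frac12+\frac12\max_{0\le t<1}\Big[W(t)-T+\sum_{s\text{ in a triple}}\operatorname{sgn}(s)\,\mathbf 1\{|s|>t\}\Big].\tag{2}$$

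We choose the triples by linear programming on a grid. Put
$$\nu=\lceil\sqrt n\,\rceil,\qquad R=\nu+S^*=\nu+\max W,\qquad M=\lfloor n/(12R)\rfloor\le\sqrt n/12.$$
Assume for now that $M\ge1$. For $1\le j\le M$, let $I_j=[(j-1)/M,\,j/M)$ and $w_j=\max_{I_j}W$.

The *class* of an item is $\lceil Ms\rceil\in\{1-M,\dots,M\}$. A *type* is a triple $p=(a_1,a_2,a_3)$ of classes with $a_1\ge a_2\ge a_3$ and $a_1+a_2+a_3\ge M+3$. Any three items with these classes fit in one bin. For $t\in I_j$, such a bin contributes at most
$$\chi_p(j)=-1+\sum_{i=1}^3\operatorname{sgn}(a_i)\,\mathbf 1\{|a_i|\ge j\}$$
to the bracket in (2), because $\operatorname{sgn}(s)\mathbf 1\{|s|>t\}$ is nondecreasing in $s$. Since $a_2+a_3\ge3$, we have $a_2>0$ and $a_2\ge|a_3|$. Thus
$$\chi_p(j)\ge0\ \text{ for }j\le a_1,\qquad\chi_p(j)=-1\ \text{ for }j>a_1.\tag{3}$$
Also $0\le\chi_p(1)\le2$, and each indicator changes at most once, so $\chi_p$ meets the hypothesis of Fact 5.

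To leave room for rounding, we demand some slack at each cell which lies below a nearby cell. For integers $0\le\ell\le\log_{16}M$, let
$$w_j^{(\ell)}=\max\{w_i:|i-j|\le M16^{-\ell}\},\qquad\lambda_\ell=8^\ell/\nu,$$
and set
$$\Delta_j=\sum_\ell\lambda_\ell\big(w_j^{(\ell)}-w_j\big),\qquad Q=\sum_j(1+\Delta_j)^{-5}.$$
Note that $\sum_\ell\lambda_\ell\le\frac87M^{3/4}/\nu<1$. Our linear program is
$$\text{minimize }z\quad\text{subject to}\quad w_j+\Delta_j+\sum_py_p\chi_p(j)\le z\ \ (1\le j\le M),\qquad y\ge0.\tag{4}$$
It is feasible, and it is bounded because $\chi_p(1)\ge0$.

```
procedure TRIPLES;
begin
   if M ≥ 1 and every class has at least 3R items then
      begin
         find an optimum solution (y,z) of (4);
         round y to ŷ by Fact 5, and list each type p exactly ŷ_p times;
         if the list has more than R entries
            then keep R entries with the smallest values of a_1;
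         for each entry, put three unused items of its classes in a new bin;
      end;
   apply PAIR to the unused items;
end;
```

The program (4) has $O(M^3)$ variables and rational coefficients of length $O(\log n)$, so TRIPLES runs in polynomial time. Let BINS be the number of bins it uses.

The initial test rarely fails. If $M=0$ then $S^*>n/12-\nu$, which has exponentially small probability. For each fixed grid size $m\le\sqrt n$, the Chernoff bound shows that a given class has fewer than $n/(4m)$ items with probability at most $e^{-\sqrt n/16}$. Since $3R\le n/(4M)$, a union bound over grid sizes and classes shows that failures contribute $o(1)$ to $E[\mathrm{BINS}]$.

Assume from now on that the test succeeds. We will bound BINS by nonnegative random variables defined on the whole sample space, so no expectation below needs to be conditioned on success.

Let $H=\max_j\big(w_j+\sum_p\hat y_p\chi_p(j)\big)$. Then $H\ge w_1\ge0$, and Fact 5 gives $H\le z+C(1+Q)$. Shortening the list does not increase this maximum. To see this, let $a^*$ be the largest value of $a_1$ that is kept. For $j\le a^*$, every discarded entry has $\chi_p(j)\ge0$ by (3). For $j>a^*$, every kept entry has $\chi_p(j)=-1$, and the new value is $w_j-R\le0$. Hence (2) gives
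$$\mathrm{BINS}\le N+z/2+C(1+Q).\tag{5}$$

**The value of the linear program.** By duality, $z=\sum_j\mu_j(w_j+\Delta_j)$ for some probability vector $\mu$ with $\sum_j\mu_j\chi_p(j)\ge0$ for all types $p$. Let $Y$ be symmetric, with $|Y|$ equal to the midpoint of $I_j$ with probability $\mu_j$. For every integer $a$,
$$P\{Y>a/M\}=\tfrac12\sum_j\mu_j\big(1-\operatorname{sgn}(a)\mathbf 1\{|a|\ge j\}\big).$$
Every type therefore satisfies $\sum_iP\{Y>a_i/M\}=1-\frac12\sum_j\mu_j\chi_p(j)\le1$.

It follows that $Y$ is $(1+6/M)$-admissible. Indeed, take $b_1,b_2,b_3$ as in (1) with $r=1+6/M$. If some $b_i\ge1$, its term vanishes. The other two thresholds have a nonnegative sum, so their terms total at most 1 by symmetry. If all $b_i<1$, the integers $\lfloor Mb_i\rfloor$ are at most $M-1$ and have sum greater than $M+3$. In some order they form a type, and (1) follows.

Now $w_j^{(\ell)}=S(K(t))$ for some $t$ within $16^{-\ell}+1/(2M)$ of the midpoint of $I_j$. Let $\theta$ send this midpoint to $K(t)$, and put $\theta(u)=nu$ at all other points. Apply Fact 1 to $g=S\circ\theta$, with $\rho=n$ and $\delta=n16^{-\ell}+n/(2M)+D$. Since $1/M\le16^{-\ell}$, we get
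$$\sum_j\mu_jw_j^{(\ell)}\le\Phi_{n+11n16^{-\ell}+3D}(S).$$
In the same way, $\sum_j\mu_jw_j\le\Phi_{n+8n/M+3D}(S)$. Here $8n/M\le192R$, because $M\ge n/(24R)$.

Write $G(h)=\Phi_{n+h}(S)-\Phi_n(S)\ge0$. The vector $w+\Delta$ is the convex combination $(1-\sum\lambda_\ell)w+\sum\lambda_\ell w^{(\ell)}$, so
$$z\le\Phi_n(S)+G(192R+3D)+\sum_{\ell\ge0:\ 16^\ell\le\sqrt n}\frac{8^\ell}{\nu}\,G(11n16^{-\ell}+3D).\tag{6}$$

As $D$ is independent of $S$, we may apply Fact 2 with $D$ held fixed. By part (a), the sum in (6) has mean at most
$$\sum_{\ell\ge0:\ 16^\ell\le\sqrt n}\frac{8^\ell}{\nu}\cdot\frac{C(n16^{-\ell}+\sqrt n)}{\sqrt n}\le C\sum_{\ell\ge0}2^{-\ell}=O(1).$$
The middle term of (6) needs part (b), because $R$ depends on $S$. Since $\nu\le R\le2n$,
$$G(192R+3D)\le\sum_{k\ge0:\ 2^k\nu\le2n}\Big(\frac R{2^k\nu}\Big)^2G(384\cdot2^k\nu+3D).$$
The arguments of $G$ here are at most $771n$. In that range the two parts of Fact 2 give $E[R^2G(h)]\le C(h+1)\sqrt n$, so the $k$th term has mean $O(2^{-k})$. By Fact 3, the right side of (6) has mean $2c\sqrt n+O(1)$.

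**The number of nearly tight cells.** Let $d\ge1$, and suppose that $\Delta_j\le d$. For $i\ne j$, take the largest $\ell$ with $|i-j|\le M16^{-\ell}$. Then $16^{-\ell}<16|i-j|/M$ and $w_i-w_j\le d/\lambda_\ell$. Since $\nu\le2\sqrt n$, it follows that for every $i$,
$$w_i-w_j\le\beta\,(n|i-j|/M)^{3/4},\qquad\text{where }\beta=16d\,n^{-1/4}.$$

Choose $t\in I_j$ with $W(t)=w_j$, and put $k=K(t)$ and $h=2D+n/M$. Every $k'\in\{0,\dots,n\}$ equals $K(t')$ for some $t'$ in some $I_i$, and then $n|i-j|/M\le|k'-k|+h$. Therefore
$$S_{k'}-S_k\le\beta\big(|k'-k|^{3/4}+h^{3/4}\big).\tag{7}$$

We pass to a true peak by the device of Ekeland's variational principle [Ek74]. Let $k^*$ maximize $S_{k'}-2\beta|k'-k|^{3/4}$ over $0\le k'\le n$. Then $S_{k^*}-S_k\ge2\beta|k^*-k|^{3/4}$, so (7) gives $|k^*-k|\le h$. Moreover, for every $k'$,
$$S_{k'}-S_{k^*}\le2\beta\big(|k'-k|^{3/4}-|k^*-k|^{3/4}\big)\le2\beta|k'-k^*|^{3/4}.$$
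Thus $k^*$ is a $32d$-peak, and $|nj/M-k^*|\le2n/M+3D$. A given $k^*$ can arise from at most $5+6DM/n\le5+D/\sqrt n$ values of $j$. We conclude that
$$\#\{j:\Delta_j\le d\}\le(5+D/\sqrt n)\,\Pi(32d).$$

Grouping the cells according to $2^m\le1+\Delta_j<2^{m+1}$ now gives
$$Q\le(5+D/\sqrt n)\sum_{m\ge0}2^{-5m}\,\Pi(2^{m+6}).$$
By independence and Fact 4, the right side has bounded mean. Substituting this bound and (6) into (5), we have proved

**Theorem 1.** For $n$ independent uniform $[0,1]$ sizes, the polynomial-time algorithm TRIPLES puts at most three items in each bin and satisfies
$$E[\mathrm{BINS}]\le n/2+c\sqrt n+O(1).$$

## 3. A lower bound

We now show that no packing does better on the average by more than a constant, however many items it puts in a bin. Admissible variables encode dual feasible functions, a standard source of lower bounds for this problem; see [Lu83].

**Theorem 2.** For $n$ independent uniform $[0,1]$ sizes, $E[\mathrm{OPT}]\ge n/2+c\sqrt n-O(1)$.

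*Proof.* Let $Y$ be 1-admissible, and put $f(x)=P\{Y>1-2x\}$. Suppose that $x,y>0$ and $x+y\le1$, and take $0<\eta<x$. Applying (1) to the $s$-values of the sizes $x-\eta$, $y$ and $1-x-y+\eta$, and using symmetry, we find
$$f(x-\eta)+f(y)\le P\{Y\ge1-2(x+y-\eta)\}\le f(x+y).$$
Since $f$ is left-continuous, $f(x)+f(y)\le f(x+y)$. As $f\le1$, the $f$-values in any bin sum to at most 1. Hence $\mathrm{OPT}\ge\sum_if(x_i)$.

If $s_i>0$, then $f(x_i)=\frac12P\{|Y|>s_i\}$. If $s_i<0$, then $f(x_i)=1-\frac12P\{|Y|\ge|s_i|\}$. The $|s_i|$ are distinct, so, with the expectation taken over $Y$,
$$\sum_if(x_i)\ge N+\tfrac12E[W(|Y|)]-\tfrac12.$$
Thus $\mathrm{OPT}\ge N+\frac12\Phi_1(W)-\frac12$.

Let $t_0=0$, and let $t_k$ be the $k$th smallest of the $|s_i|$. For $0\le u\le n$ we have $S(u)=W(t_{\lfloor u\rfloor})$ and $|t_{\lfloor u\rfloor}-u/n|\le(D+1)/n$. With $r=(n-3D-3)^+$, Fact 1 gives $\Phi_r(S)\le\Phi_1(W)$; this is trivial when $r=0$. So
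$$\mathrm{OPT}\ \ge\ N+\tfrac12\Phi_1(W)-\tfrac12\ \ge\ L:=N+\tfrac12\Phi_r(S)-\tfrac12.\tag{8}$$
Finally, $r$ is independent of $S$ and $E[n-r]=O(\sqrt n)$. Facts 2(a) and 3 give $E[L]=n/2+c\sqrt n+O(1)$. ∎

Theorems 1 and 2 together give our main result.

**Corollary.** For $n$ independent uniform $[0,1]$ sizes,
$$E[\mathrm{OPT}]=n/2+c\sqrt n+O(1)\qquad\text{and}\qquad E[\mathrm{BINS}-\mathrm{OPT}]=O(1).$$
The same expansion holds for the optimum under any limit of three or more items per bin.

## 4. Bounds on the constant

**Theorem 3.** $0.244<c<0.299$.

*Proof.* For the upper bound, let $Y$ be 1-admissible and define $f$ as above. Since $k+1$ items of size $1/(k+1)$ fit in a bin, $f(1/(k+1))\le1/(k+1)$. Equivalently,
$$P\Big\{|Y|>\frac{k-1}{k+1}\Big\}\le\frac2{k+1}.$$
So $|Y|$ is stochastically dominated by a variable which equals $(k-1)/(k+1)$ with probability $2/(k(k+1))$, for $k\ge2$. Bound $B(t)$ by its running maximum, which is nondecreasing and has mean $\sqrt{2t/\pi}$. This gives
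$$c\le\frac1{\sqrt{2\pi}}\sum_{k\ge2}\frac2{k(k+1)}\sqrt{\frac{k-1}{k+1}}.$$
The terms with $k\le7$ sum to less than $0.5134$. Each later term is at most $2/(k+1)^2$, so these sum to at most $4/17$. Hence $c<0.7487/\sqrt{2\pi}<0.299$.

For the lower bound we use two families of 1-admissible variables. The first is $Y=\pm t$ with $0\le t\le1/3$. To check (1), note that some $b_i\ge1/3$, so its term vanishes, and the other two terms total at most 1. This family gives $\Phi_1(B)\ge A:=\max_{[0,1/3]}B$.

The second family corresponds to the Martello–Toth bound [MT90]. For $0\le t\le1$, let $Y$ be a uniform variable on $[-1,1]$ clipped to $[-t,t]$. If some $b_i<-t$ in (1), the other two thresholds exceed $t$ and their terms vanish. Otherwise each term is at most $(1-b_i)/2$. In both cases (1) holds. The value of $E[B(|Y|)]$ is
$$X(t)=\int_0^tB(u)\,du+(1-t)B(t)=\int_0^t(1-u)\,dB(u).$$

Let $V=\max_{[1/3,1]}X-X(1/3)$ and $J=A-X(1/3)$. The two families give
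$$\Phi_1(B)\ge A+(V-J)^+.$$
The variable $V$ is independent of the path up to time $1/3$. It has the law of $\sigma|Z|$, where $Z$ is standard normal and $\sigma^2=\int_{1/3}^1(1-u)^2du=8/81$.

Put $\alpha=E[A]=\sqrt{2/(3\pi)}$, and condition on the sign of $B(1/3)$. The reflection identity $P\{A>x,\ B(1/3)\le0\}=P\{B(1/3)\ge2x\}$ shows that $A$ has conditional mean $3\alpha/2$ for a positive sign and $\alpha/2$ for a negative sign. Also $E[X(1/3)\mid B(1/3)]=\frac56B(1/3)$, and $B(1/3)$ has conditional means $\pm\alpha$. So $J$ has conditional means $2\alpha/3<\sigma$ and $4\alpha/3<2\sigma$. By Jensen's inequality,
$$2c\ge\alpha+\sigma\big(E[(Z-1)^+]+E[(Z-2)^+]\big)>0.4606+0.3142\,(0.0833+0.0084)>0.489.\qquad∎$$

## 5. A lower bound for two greedy algorithms

Let XFD be the number of bins used by first-fit-decreasing or by best-fit-decreasing. Lueker [Lu82] showed that $E[\mathrm{XFD}]=n/2+\Theta(\sqrt n)$. We show that neither algorithm attains the coefficient $c$. We use only that they take the items in decreasing order of size, and open a new bin only when the current item fits in no open bin.

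**Theorem 4.** There is an $\varepsilon>0$ such that, for $n$ independent uniform $[0,1]$ sizes and all large $n$,
$$E[\mathrm{XFD}]\ge E[\mathrm{OPT}]+\varepsilon\sqrt n.$$

*Proof.* Call an item *medium* if its size is in $[0.28,0.5)$, and *wide* if its size is in $[0.38,0.5)$. Call a bin *plain* if it has no large item.

A bin with a large item holds at most one medium item. If it holds one, the large item has size at most $0.72$, and at most $0.62$ if the medium item is wide. So the plain bins hold at least $W(0.44)$ medium items and at least $W(0.24)$ wide items.

At most one plain bin has exactly one wide item, since otherwise the later of two such bins would not have been opened. The number $u$ of plain bins with two wide items is therefore at least $(W(0.24)-1)/2$. These bins have no room for another medium item, and no bin holds four medium items. Hence
$$\mathrm{XFD}\ge N+u+\frac{W(0.44)-2u}3\ge N+\frac{W(0.44)}3+\frac{W(0.24)}6-\frac16.\tag{9}$$

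Let $g$ be the piecewise linear function through the points $(0,0)$, $(0.22,0)$, $(0.24,1)$, $(0.42,1)$, $(0.44,3)$ and $(1,3)$. For every 1-admissible $Y$, condition (1) gives
$$\tfrac12E[g(|Y|)]\le P\{Y>0.22\}+2P\{Y>0.42\}\le1.$$
On the other hand, $g(0.44)/3+g(0.24)/6=7/6$.

By Donsker's theorem and $E[D]=O(\sqrt n)$, the process $W/\sqrt n$ converges in law to $B$ on $[0,1]$. Wiener measure charges every uniform neighborhood of $g$. So for large $n$ the event $\sup_{[0,1]}|W/\sqrt n-g|<1/12$ has probability bounded away from 0. On this event, (8) and (9) give
$$\mathrm{XFD}-L\ge\Big(\frac76-\frac1{24}\Big)\sqrt n-\Big(1+\frac1{24}\Big)\sqrt n=\frac{\sqrt n}{12}.$$
We always have $\mathrm{XFD}\ge L$, and $E[L]=E[\mathrm{OPT}]+O(1)$. The theorem follows. ∎

## 6. Other distributions

The uniform distribution entered in two ways. Its symmetry about $1/2$ made the walk $S$ independent of the clock $K$, and its constant density made that clock nearly linear. We expect an expansion with bounded error for any smooth positive density symmetric about $1/2$, but we have not proved this. Even in the uniform case, we do not know whether $E[\mathrm{OPT}]-n/2-c\sqrt n$ converges.

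## Appendix. Proofs of the facts

**Proof of Fact 1.** Let $Y$ be $r$-admissible, so that $\rho Y$ is $\rho r$-admissible. We may write $Y=\xi|Y|$ with $\xi$ an independent fair sign. Put $Y'=\xi\,\theta(|Y|)$. Then $Y'$ is symmetric, $|Y'-\rho Y|\le\delta$, and $E[g(|Y|)]\le E[\tilde g(|Y'|)]$.

It remains to check (1) for $Y'$, with $\rho r+3\delta$ in place of $r$. If every $b_i\le\rho r+\delta$, apply (1) for $\rho Y$ to the numbers $b_i-\delta$. Otherwise one term vanishes, because $|Y'|\le\rho r+\delta$. The other two thresholds have a nonnegative sum, so their terms total at most 1 by symmetry. Monotonicity in $r$ is the case $\rho=1$, $\theta(t)=t$. ∎

**Proof of Fact 2.** Let $\Psi_r(g)=\Phi_r(g)+\sup_{[0,r]}g$. On functions with $g(0)=0$, this functional is nonnegative, convex and positively homogeneous, and it too satisfies Fact 1. For $q\in\{1,3\}$, put $\psi_q(r)=E[\Psi_r(S)^q]$. Doob's inequality gives $\psi_q(r)\le Cr^{q/2}$. We claim that
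$$\psi_q(r)-\psi_q(r-1)\le Cr^{q/2-1}\qquad(r\ge1).\tag{10}$$

This is clear for $r<14$. Otherwise let $m=\lfloor r/7\rfloor$ and $\rho=1-1/m$. For each residue $i$ modulo $m$, obtain $S^{(i)}$ from $S$ by replacing with 0 every step whose index is congruent to $i$. The average of these $m$ functions is $\rho S$.

Each $S^{(i)}$ has the form $S'\circ\theta$, where $S'$ is a simple random walk and $\theta(t)$ counts the steps retained up to time $t$. We have $|\theta(t)-\rho t|\le2$ and $\rho r+6\le r-1$. So Fact 1 gives $\Psi_r(S^{(i)})\le\Psi_{r-1}(S')$. By convexity,
$$\rho^q\psi_q(r)\le\frac1m\sum_iE[\Psi_r(S^{(i)})^q]\le\psi_q(r-1).$$
Thus $\psi_q(r)-\psi_q(r-1)\le(q/m)\psi_q(r)$, which proves (10).

For (a), let $r_1=\min(r,n)$ and $r_2=\max(r,n)$. The difference to be bounded is at most $\psi_1(r_2)-\psi_1(r_1)$. If $r_1\ge r_2/2$, sum (10) over the points $r_1+1,\dots,r_1+\lceil r_2-r_1\rceil$. Otherwise use $\psi_1(r_2)\le C\sqrt{r_2}\le2C(r_2-r_1)/\sqrt n$.

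For (b), note that $\Psi_n(S)\ge S^*$, and hence
$$(S^*)^2\big(\Phi_{n+h}(S)-\Phi_n(S)\big)\le\Psi_{n+h}(S)^3-\Psi_n(S)^3.$$
Take expectations and sum (10) with $q=3$. ∎

**Proof of Fact 3.** We use the Skorokhod embedding. Let $\tau_0=0$, and let $\tau_{k+1}$ be the first time after $\tau_k$ at which $B$ differs from $B(\tau_k)$ by 1. Then $S_k=B(\tau_k)$ is a simple random walk. The increments of $(\tau_k)$ are independent and identically distributed, with mean 1 and finite variance. By symmetry and the strong Markov property, the sequence $(\tau_k)$ is independent of $S$.

Let $\kappa(t)=\max\{k:\tau_k\le t\}$, so that $B(t)\le S(\kappa(t))+1$. Put
$$D_1=\sup_{t\le n}|\kappa(t)-t|,\qquad D_2=\sup_{t\le n}|\tau_{\lfloor t\rfloor}-t|.$$
Doob's inequality for the martingale $\tau_k-k$ gives $E[D_2]=O(\sqrt n)$. Next, $D_1\le1+\max_{k\le\kappa(n)+1}|\tau_k-k|$. Here $\kappa(n)+1$ is a stopping time, with mean $O(n)$ by the elementary renewal theorem. Doob's inequality and Wald's second identity give $E[D_1]=O(\sqrt n)$.

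By Fact 1,
$$\Phi_{(n-3D_2)^+}(S)\le\Phi_n(B)\le\Phi_{n+3D_1}(S)+1.$$
Since $D_1$ and $D_2$ are independent of $S$, Fact 2(a) shows that both outer terms have mean $E[\Phi_n(S)]+O(1)$. By Brownian scaling, the middle term has mean $2c\sqrt n$. ∎

**Proof of Fact 4.** Put $\beta=dn^{-1/4}$. If $\beta>1$, then $\Pi(d)\le n+1\le2d^4$. So assume $\beta\le1$. We use the martingale method for moving boundaries; compare [No81, DSW18]. Let
$$\phi(k)=\beta k^{3/4},\qquad T=\min\{k:S_k>\phi(k)\},\qquad u_m=1+E[\phi(T\wedge m)].$$

The variable $1+\phi(T\wedge m)-S_{T\wedge m}$ is nonnegative, and it has mean $u_m$ by optional stopping. On $\{T>m\}$ it is at least $(-S_m)^+$. Both $\mathbf 1\{T>m\}$ and $(-S_m)^+$ are nonincreasing functions of the independent steps, so they are nonnegatively correlated by Harris's inequality [Ha60]. Hölder's inequality and $E[S_m^4]\le3m^2$ give $E|S_m|\ge\sqrt{m/3}$, so $E[(-S_m)^+]\ge\sqrt m/4$. Therefore, for $m\ge1$,
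$$P\{T>m\}\le4u_m/\sqrt m$$
and
$$u_{m+1}-u_m=\big(\phi(m+1)-\phi(m)\big)P\{T>m\}\le3\beta m^{-3/4}u_m.$$

Since $u_1\le2$, we get $u_m\le2\exp(12\beta m^{1/4})$. This is bounded for $m\le m_0:=\lfloor n/d^4\rfloor$. As $P\{T>m\}$ is nonincreasing in $m$, we have for $0\le m\le n$
$$P\{T>m\}\le\frac C{\sqrt{\min(m,m_0)+1}}\le\frac{Cd^2}{\sqrt{m+1}}.$$
The walks read forward and backward from a fixed time are independent simple random walks. Hence
$$E[\Pi(d)]=\sum_{k=0}^nP\{T>k\}\,P\{T>n-k\}\le\sum_{k=0}^n\frac{Cd^4}{\sqrt{(k+1)(n-k+1)}}\le Cd^4.\qquad∎$$

**Proof of Fact 5.** Give index $j$ the weight $(1+\Delta_j)^{-5}$. Build a binary search tree on $1,\dots,M$ by repeatedly taking a weighted median as the root. Each subtree then has at most half the weight of its parent's subtree. Counting the root as depth 1, the depth $h_j$ of $j$ satisfies
$$h_j\le1+\log_2Q+5\log_2(1+\Delta_j).\tag{11}$$

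The subtree of $j$ is an interval; call its first element $l_j+1$. Then $l_j$ is either 0 or a proper ancestor of $j$. Put $\chi_p(0)=0$, and define a matrix $\Gamma$ by
$$\Gamma_{jp}=h_j^{-2}\big(\chi_p(j)-\chi_p(l_j)\big).$$
At any one depth the intervals $(l_j,j]$ are disjoint. So the absolute values in each column of $\Gamma$ sum to at most $5\pi^2/6<9$.

We round $y$ in stages, keeping each coordinate between its original floor and ceiling and freezing it once it is an integer. Call a row *heavy* if its absolute values in the unfrozen columns sum to more than 9. While any column is unfrozen, there are fewer heavy rows than unfrozen columns. Move to a vertex of the polytope in which the heavy coordinates of $\Gamma y$ keep their original values. At least one more coordinate of $y$ becomes an integer. Each stage is a linear program of polynomial size, so the process takes polynomial time.

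A row keeps its original value while it is heavy, and changes by at most 9 afterwards. Thus the final errors $e(j)=\sum_p(\hat y_p-y_p)\chi_p(j)$ satisfy $|e(j)-e(l_j)|\le9h_j^2$. Following the map $j\mapsto l_j$ until it reaches 0 gives $|e(j)|\le9h_j^3$. By (11), this is at most $\Delta_j+C(1+Q)$. ∎
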